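# Structured Variational Inference in Singular Models: Watanabe's Expansion Holds Exactly on Hierarchical Graphs

Claude

*Autonomous unpublished manuscript*

The free energy of a singular model grows like $\lambda\log n-(m-1)\log\log n$. Structured variational inference replaces it by an optimum over distributions that factorize along a graph $G$. We determine all graphs for which the form of this expansion survives. If $G$ has no induced path or cycle on four vertices, then in every analytic model, in its original coordinates, the variational free energy is $\lambda_G\log n-(m_G-1)\log\log n+O(1)$, with $\lambda_G$ rational and $m_G$ an integer. For every other graph, one fixed polynomial model has variational free energy $\frac14\log n-\log\log\log n+O(1)$. We also compute how much of the $\log\log n$ term each decomposable graph recovers on the standard form. Finally, we show that over general decomposable graphs the value of the leading coefficient is undecidable, even for linear regression.

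## 1. Introduction

Variational inference (VI) approximates a posterior by maximizing the evidence lower bound

$$\mathrm{ELBO}(q)=\mathbb E_q\log\frac{p(X^n,w)}{q(w)}\le \log p(X^n)$$

over a family of distributions $q$. The mean-field family consists of product distributions. Its classical enlargement, *structured* VI [1, 2], allows dependence along the edges of a graph. Block mean-field, star-structured, Markov chain and tree approximations all arise in this way.

The optimal ELBO is often used in place of the log marginal likelihood, so one needs to know what complexity penalty it imposes. For the marginal likelihood, Watanabe [3, 4] showed that the penalty in an analytic model is determined by two numbers, the real log canonical threshold (RLCT) $\lambda$ and its multiplicity $m$. For a model in standard form, Bhattacharya et al. [5] showed that the mean-field ELBO recovers $\lambda$. Plummer et al. [6] studied coordinate ascent in that setting and found that it misses the multiplicity term. They also gave an example in which mean-field VI in the original coordinates has a different leading coefficient, and asked what richer families can recover.

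In this work, we find exactly which structured families have an expansion of Watanabe's form. Call a graph *hierarchical* if it has no induced four-vertex path or cycle. We prove that the expansion holds in all analytic models if and only if the graph is hierarchical (Theorem 3.1). For these graphs, the penalty is given by the largest set that factorizes along the graph and fits inside a sublevel set of the loss. Every other graph, including a Markov chain on four parameters, can produce a triple logarithm. Two further results give the exact multiplicity term on the standard form (Theorem 4.1) and show that the leading coefficient is undecidable in general (Theorem 4.2).

Earlier expansions in the original coordinates include those for mixtures [7, 8] and linear networks [9]; Wei and Lau [10] review this model-by-model literature. Sheng et al. [11] develop a theory of star-structured VI for log-concave targets, and our step of conditioning on a root resembles their dynamic programming principle. Our proof does not use resolved coordinates, since a change of coordinates destroys the factorization. It combines the preparation theorem behind volume asymptotics for subanalytic sets [12, 13] with the rectangle decompositions of Chernikov, Galvin and Starchenko [14, 15]. The undecidability result rests on a theorem of Yashfe [16].

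Section 2 fixes notation and states the results we import. Section 3 proves the classification. Section 4 treats the standard form and linear regression, and Section 5 discusses open problems. Technical proofs are in the Appendix.

## 2. Background

### 2.1. Problem Setup and Notation

Let $X^n$ be an i.i.d. sample from $p(\cdot\mid w^\star)$, and let $L_n(w)=-n^{-1}\sum_i\log p(X_i\mid w)$. Put $K_n(w)=L_n(w)-L_n(w^\star)$ and $K(w)=\mathbb E K_n(w)$. Let $\nu=\otimes_j\nu_j$ on $[0,1]^d$, where $\nu_j(dt)=(h_j+1)t^{h_j}dt$ for integers $h_j\ge0$. We call the model *analytic* if:

- the parameter space $\mathcal W\subset[0,1]^d$ is compact, subanalytic and the closure of its interior;
- $K\ge 0$ is real analytic near $\mathcal W$ and has a zero in $\mathcal W$;
- the $\nu$-density of the prior $\varphi$ is bounded above and away from zero on $\mathcal W$.

This covers all continuous positive priors, as well as the monomial priors of the standard form. Densities are taken with respect to $\nu$. We write $f\asymp g$ if $f/C\le g\le Cf$, where $C$ denotes a constant that may change from line to line.

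For a graph $G$ on $[d]=\{1,\dots,d\}$, let $\mathcal Q_G$ be the set of probability densities on $[0,1]^d$ of the form $\prod_D\psi_D(w_D)$. Here $D$ runs over the cliques of $G$, and the $\psi_D\ge0$ are arbitrary Borel functions. The *variational free energy* is

$$F_G(n)=\inf_{q\in\mathcal Q_G}\big\{n\,\mathbb E_qK+\mathrm{KL}(q\,\|\,\varphi)\big\}.$$

Only $q$ supported on $\mathcal W$ matter, and for these $\mathrm{KL}(q\|\varphi)=\mathbb E_q\log q+O(1)$ uniformly.

If $q\in\mathcal Q_G$, the conditional law of $w_I$ given the other coordinates lies in $\mathcal Q_{G[I]}$, where $G[I]$ is the induced subgraph. If $G$ is a disjoint union, then $q$ is a product over its parts. We often use the Gibbs inequality: for $g\ge 0$,

$$\mathbb E_q\log q\ \ge\ \mathbb E_q\log g-\log\int g\,d\nu. \tag{2.1}$$

A *$G$-set* is a set of the form $R=\bigcap_D\{w:w_D\in R_D\}$, with $D$ running over cliques and each $R_D$ Borel. If $\nu(R)>0$, then $\nu(\cdot\mid R)\in\mathcal Q_G$. Hence

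$$F_G(n)\le n\sup_RK-\log\nu(R)+C\quad\text{for every $G$-set }R\subset\mathcal W. \tag{2.2}$$

Let $V_G(\varepsilon)$ be the supremum of $\nu(R)$ over $G$-sets $R\subset\{w\in\mathcal W:K(w)\le\varepsilon\}$.

Hierarchical graphs are also known as trivially perfect graphs. A connected one has a vertex adjacent to all others [17]. To see this, let $v$ have maximal degree and suppose it is not adjacent to all other vertices. Then there is an induced path $v,u,w$. By maximality, $v$ has a neighbor $x\neq u$ not adjacent to $u$, and $x,v,u,w$ induce a path or a cycle.

Hierarchical graphs are therefore built from single vertices by taking disjoint unions and adding universal vertices. Equivalently, the parameters form a rooted forest, and each may depend on all of its ancestors. We write $\alpha(G)$ for the largest number of pairwise nonadjacent vertices of $G$.

### 2.2. Singular Models

For the complete graph, $F_G(n)$ is the Bayes free energy, and Watanabe's expansion [3, 4] reads

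$$-\log\int e^{-nK}d\varphi=\lambda\log n-(m-1)\log\log n+O(1). \tag{2.3}$$

To pass from $K$ to $K_n$, we use the condition

$$|nK_n(w)-nK(w)|\le \tfrac12nK(w)+\xi_n\quad\text{for all }w\in\mathcal W,\qquad \xi_n=O_P(1). \tag{2.4}$$

This is the fluctuation bound supplied by the standard form of the log-likelihood ratio [4, Chapter 6]. For observations from $N(f(w),I)$ with $f(w^\star)=0$, it holds directly with $\xi_n=\|n^{-1/2}\sum_iX_i\|^2$.

### 2.3. Definable Families

A set or function is *definable* if it is globally subanalytic. Definable sets are Borel, include the semialgebraic sets, and are closed under Boolean operations and projections. They form an o-minimal structure [18]. The function $K$ on $\mathcal W$ is definable. A family $(S_p)_{p\in P}$ is definable if $\{(p,w):w\in S_p\}$ is. We use three known facts.

**(T1) Cells and growth** [18]. In a definable family of subsets of $[0,1]$, each member is a union of boundedly many points and intervals, with endpoints definable in $p$. As $\varepsilon\downarrow0$, a nonnegative definable function of $\varepsilon$ either vanishes or is $\asymp\varepsilon^r$ for some $r\in\mathbb Q$.

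**(T2) Preparation** [12, 19]. Let $s_0,\dots,s_k\ge0$ be definable on $P\times[0,1]$. This set splits into finitely many pieces, each the graph of a definable function on a definable $P'\subset P$ or the open band between two such graphs. On each band there are definable functions $\theta,a_i$ and rationals $r_i$ such that $t-\theta(p)$ has constant nonzero sign and $s_i(p,t)\asymp a_i(p)|t-\theta(p)|^{r_i}$.

**(T3) Distal cell decomposition** [15, Section 2], [20, Theorem 21]. Let $S\subset X\times Y$ be definable. Say that $y$ *crosses* $A\subset X$ if $A\times\{y\}$ meets both $S$ and its complement. There are an integer $r$ and finitely many definable families $(A^e_z)_{z\in Y^r}$ with the following property. For each nonempty finite $Y_0\subset Y$, the set $X$ is covered by those $A^e_z$ with $z\in Y_0^r$ that no element of $Y_0$ crosses.

## 3. Asymptotics of the Structured ELBO

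### 3.1. Classification of Graphs

**Theorem 3.1.** *Let $G$ be a graph on $[d]$.*

*(a) If $G$ is hierarchical, then for every analytic model there are a rational $\lambda_G\ge\lambda$ and an integer $1\le m_G\le d-\alpha(G)+1$ such that*

$$F_G(n)=-\log V_G(1/n)+O(1)=\lambda_G\log n-(m_G-1)\log\log n+O(1).$$

*(b) Otherwise, label the vertices so that $1,2,3,4$, in this order, form an induced path or cycle. For the uniform prior on $[0,1]^d$ and*

$$K(w)=w_1^4w_3^4\big\{(w_2-w_4)^6+w_2^{12}\big\}, \tag{3.1}$$

*we have*

$$F_G(n)=\tfrac14\log n-\log\log\log n+O(1).$$

*Thus $F_G$ has an expansion of the form (2.3) in every analytic model if and only if $G$ is hierarchical. This remains true if arbitrary real coefficients are allowed in (2.3).*

The difficulty in (a) is that $\mathcal Q_G$ is infinite dimensional, and its near-optimal members may become more complicated as $n$ grows. We show that on a hierarchical graph this gains only $O(1)$, because finitely many definable families of $G$-sets already compete with all of $\mathcal Q_G$. In (b), growing complexity gives an unbounded gain.

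#### 3.1.1. Two Lemmas on Definable Families

Call $v:P\to[0,\infty)$ *log-power of degree $k$* if $v$ is $\asymp$ a finite sum of terms $s_0\prod_{i=1}^k\log s_i$, with $s_0\ge0$ and $s_i\ge e$ definable. Taking $s_i=e$ includes lower degrees. Sums and definable substitutions preserve the degree, and products add degrees.

**Lemma 3.1.** *Let $v$ be a bounded Borel log-power function of degree $k$ on $P\times[0,1]^r$.*

*(i) If $r=1$, then $\int_0^1v(p,t)\,dt$ is log-power of degree $k+1$.*

*(ii) There are finitely many definable maps $z_l:P\to[0,1]^r$ such that $\sup_zv(p,z)\le C\sum_lv(p,z_l(p))$ for all $p$.*

Part (i) is a coarse form of the volume theorem of [13]. The proof is in Appendix A.1. The next lemma is a version of the distal regularity lemma [14]. Appendix A.2 proves it with the uniformity we need.

**Lemma 3.2.** *Let $X,Y$ be unit cubes and let $(S_p)$ be a definable family of subsets of $X\times Y$. There are constants $b,C$ and definable families $A_{p,z}\subset X$, $B_{p,z}\subset Y$, with $z$ in a unit cube and $A_{p,z}\times B_{p,z}\subset S_p$, such that the following holds. For every $p$, every product probability measure $\mu$ on $X\times Y$ and every $\eta\in(0,1)$, at most $C\eta^{-b}$ of these rectangles cover $S_p$ up to a set of $\mu$-measure at most $\eta$.*

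#### 3.1.2. Hierarchical Graphs

We control the fractional moment $\int q^{1-\gamma}d\nu$, which behaves well under both operations that build hierarchical graphs. A *definable family of $G$-sets* is one whose clique constraints $R_D$ form definable families.

**Lemma 3.3.** *Let $G$ be hierarchical and let $(S_p)_{p\in P}$ be a definable family of subsets of $[0,1]^d$. There are $\gamma\in(0,1)$, $C<\infty$ and finitely many definable families of $G$-sets $R^i_p\subset S_p$ such that each $p\mapsto\nu(R^i_p)$ is log-power of degree $d-\alpha(G)$, and*

$$\int_{S_p}q^{1-\gamma}d\nu\le C\,v(p)^\gamma,\qquad v(p):=\sum_i\nu(R^i_p), \tag{3.2}$$

*for all $p\in P$ and $q\in\mathcal Q_G$.*

*Proof.* For a Borel set $E$ and $\theta\in(0,1)$, Hölder's inequality gives

$$\int_Eq^{1-\theta\gamma}d\nu\le q(E)^{1-\theta}\Big(\int_Eq^{1-\gamma}d\nu\Big)^{\theta}. \tag{3.3}$$

In particular, (3.2) persists when $\gamma$ is decreased.

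We use induction on $d$. For $d=1$, take $R_p=S_p$. Its measure is definable by (T1), and (3.2) is Hölder's inequality.

*Universal vertex.* Suppose vertex $1$ is adjacent to all others. Let $G'$ be the remaining graph, so that $\alpha(G')=\alpha(G)$. Apply the induction hypothesis to the sections $S_{p,t}=\{w':(t,w')\in S_p\}$, obtaining $R^i_{p,t}$ and $v(p,t)$. Put

$$R^i_p=\{(t,w'):w'\in R^i_{p,t}\}.$$

These are definable families of $G$-sets, since adding vertex $1$ to a clique gives a clique. Their measures have the required degree by Lemma 3.1(i). Write $q(t,w')=q_1(t)q_t(w')$ with $q_t\in\mathcal Q_{G'}$. By the induction hypothesis and Hölder's inequality,

$$\int_{S_p}q^{1-\gamma}d\nu\le C\int q_1(t)^{1-\gamma}v(p,t)^\gamma\,\nu_1(dt)\le C\Big(\int v(p,t)\,\nu_1(dt)\Big)^\gamma=Cv(p)^\gamma.$$

*Disjoint union.* Suppose $G=G_1\sqcup G_2$, and take the rectangles of Lemma 3.2. Apply the induction hypothesis to $(A_{p,z})$ on $G_1$ and to $(B_{p,z})$ on $G_2$, with a common exponent $\gamma$. Products of the resulting sets give finitely many definable families of $G$-sets $\widetilde R^{\,j}_{p,z}\subset S_p$. Their measures are log-power of degree $d-\alpha(G)$, because $\alpha$ is additive over disjoint unions.

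Apply Lemma 3.1(ii) to each $\nu(\widetilde R^{\,j}_{p,z})$, and let the $R^i_p$ be all the sets $\widetilde R^{\,j}_{p,z_l(p)}$ obtained in this way. Every $q\in\mathcal Q_G$ is a product, so for every $z$,

$$\int_{A_{p,z}\times B_{p,z}}q^{1-\gamma}d\nu\le C\Big(\sum_j\nu(\widetilde R^{\,j}_{p,z})\Big)^\gamma\le Cv(p)^\gamma. \tag{3.4}$$

Fix $p$ and $q$. For $k\ge1$, Lemma 3.2 gives a union $U_k\subset S_p$ of at most $C2^{bk}$ rectangles with $q(S_p\setminus U_k)\le2^{-k}$. Put $U_0=\emptyset$. The sets $U_k\setminus U_{k-1}$ cover $S_p$ up to a $q$-null set, and $q(U_k\setminus U_{k-1})\le2^{1-k}$. By (3.3) and (3.4),

$$\int_{S_p}q^{1-\theta\gamma}d\nu\le\sum_{k\ge1}2^{(1-k)(1-\theta)}\big(C2^{bk}v(p)^\gamma\big)^\theta.$$

For $\theta<1/(1+b)$ the series converges. This proves (3.2) with exponent $\theta\gamma$. $\square$

*Proof of Theorem 3.1(a).* Apply Lemma 3.3 to $S_\varepsilon=\{w\in\mathcal W:K(w)\le\varepsilon\}$ for $\varepsilon>0$. Since $\nu(S_\varepsilon)>0$, taking $q\equiv1$ in (3.2) shows that $v(\varepsilon)>0$. By (T1), each factor $\log s_i(\varepsilon)$ in the log-power representation of $v$ is $\asymp1$ or $\asymp\log(1/\varepsilon)$ near zero. Therefore

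$$v(\varepsilon)\asymp\varepsilon^{\lambda_G}\big(\log(1/\varepsilon)\big)^{m_G-1}\qquad(\varepsilon\downarrow0),$$

with $\lambda_G\ge0$ rational and $m_G-1\in\{0,\dots,d-\alpha(G)\}$. As $v$ is bounded, it follows that $v(k/n)\le Ck^{\lambda_G}v(1/n)$ for all $k\ge1$ and all large $n$.

For $q\in\mathcal Q_G$ supported on $\mathcal W$, Jensen's inequality and (3.2) give

$$e^{-\gamma\,\mathbb E_q[nK+\log q]}\le\int_{\mathcal W}e^{-\gamma nK}q^{1-\gamma}d\nu\le\sum_{k\ge1}e^{-\gamma(k-1)}\int_{S_{k/n}}q^{1-\gamma}d\nu\le Cv(1/n)^\gamma.$$

Hence $F_G(n)\ge-\log v(1/n)-C$. Conversely, (2.2) and $v\le CV_G$ give

$$F_G(n)\le-\log V_G(1/n)+C\le-\log v(1/n)+C'.$$

Finally, $\lambda_G\ge\lambda$ because $F_G$ is at least the Bayes free energy. $\square$

#### 3.1.3. Induced Paths and Cycles

The following lemma is proved in Appendix A.3.

**Lemma 3.4.** *Let $q$ be a Lebesgue density on $[0,1]^4$ under which $w_1,w_3$ are independent given $(w_2,w_4)$, and $w_2,w_4$ are independent given $(w_1,w_3)$. For $K$ in (3.1) and $n\ge e^e$,*

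$$\mathbb E_q[nK+\log q]\ge\tfrac14\log n-\log\log\log n-C,$$

*where $C$ is an absolute constant.*

*Proof of Theorem 3.1(b).* Let $q\in\mathcal Q_G$. Neither $\{1,3\}$ nor $\{2,4\}$ is an edge, so the conditional law of $(w_1,\dots,w_4)$ given the other coordinates satisfies the hypotheses of Lemma 3.4. The chain rule for relative entropy gives the lower bound on $F_G$.

For the upper bound, let $M=\lfloor\frac14\log n\rfloor$. For $1\le k\le M$, put $t_k=n^{-1/4}k^32^{k-1}$ and

$$A_k=(2^{-k},2^{1-k}],\qquad A'_k=(t_k/2,t_k],\qquad I_k=\big(\tfrac1{k+1},\tfrac1k\big].$$

For large $n$ we have $t_M\le1$. Each of the three sequences consists of pairwise disjoint intervals. Let

$$R=\bigcup_{k=1}^MA_k\times I_k\times A'_k\times I_k\times[0,1]^{d-4}.$$

Each of the first four coordinates determines $k$. Hence $R$ is cut out by its projections onto the edges $\{1,2\},\{2,3\},\{3,4\}$, and is a $G$-set.

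On the $k$th box, $w_1w_3\le n^{-1/4}k^3$ and $(w_2-w_4)^6+w_2^{12}\le2k^{-12}$, so $nK\le2$. Moreover,

$$\nu(R)=n^{-1/4}\sum_{k=1}^M\frac{k}{4(k+1)^2}\ge\frac{n^{-1/4}\log M}{16}.$$

The upper bound now follows from (2.2). $\square$

Thus the optimum is reached, up to $O(1)$, by a mixture of order $\log n$ boxes whose label is passed along the path. The triple logarithm comes from the harmonic sum of their volumes.

#### 3.1.4. Consequences for the ELBO

**Corollary 3.1.** *If $G$ is hierarchical and the model is analytic and satisfies (2.4), then*

$$\sup_{q\in\mathcal Q_G}\mathrm{ELBO}(q)=-nL_n(w^\star)-\lambda_G\log n+(m_G-1)\log\log n+O_P(1),$$

$$\inf_{q\in\mathcal Q_G}\mathrm{KL}\big(q\,\|\,p(\cdot\mid X^n)\big)=(\lambda_G-\lambda)\log n+(m-m_G)\log\log n+O_P(1).$$

*If $G$ is not hierarchical, there is a Gaussian model with polynomial mean in which*

$$\sup_{q\in\mathcal Q_G}\mathrm{ELBO}(q)=-nL_n(w^\star)-\tfrac14\log n+\log\log\log n+O_P(1).$$

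*Proof.* By (2.4), the quantity $-nL_n(w^\star)-\sup_q\mathrm{ELBO}(q)$ lies between $F_G(n/2)-\xi_n$ and $F_G(3n/2)+\xi_n$. Apply Theorem 3.1, whose proof allows real $n$. The second formula follows by comparing $G$ with the complete graph. For the third, take mean $f(w)=\sqrt2\,w_1^2w_3^2\big((w_2-w_4)^3,w_2^6\big)$ and $w^\star=0$, which gives (3.1). $\square$

## 4. Structured VI in Two Classes of Models

### 4.1. Structured VI in the Standard Form

Consider the standard form of [5, 6], with $\mathcal W=[0,1]^d$, $K(u)=\prod_ju_j^{2k_j}$ and prior comparable to $\nu$. Put $\lambda_j=(h_j+1)/(2k_j)$, which is infinite if $k_j=0$. Then $\lambda=\min_j\lambda_j$ and $m=|J|$, where $J=\{j:\lambda_j=\lambda\}$. A graph is *decomposable* if it has no induced cycle of length at least four.

**Theorem 4.1.** *Let $G$ be any graph. Put $\alpha=\alpha(G[J])$, and let $\kappa$ be the least number of cliques that partition $J$. Then*

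$$\lambda\log n-(m-\alpha)\log\log n-C\ \le\ F_G(n)\ \le\ \lambda\log n-(m-\kappa)\log\log n+C.$$

*If $G$ is decomposable, then $\alpha=\kappa$ and the bounds match.*

The proof is in Appendix A.4. For structured families, this answers the question raised in [6] about the multiplicity term: the full term is recovered if and only if $J$ is a clique. The mean-field family has $\alpha=m$ and recovers none of it. A Markov chain through $J$ recovers exactly $\lfloor m/2\rfloor\log\log n$. Taking $J=[d]$ shows that the bound on $m_G$ in Theorem 3.1(a) is attained for every hierarchical graph.

### 4.2. Singular Regression Example

Theorem 3.1(b) concerns the second term of the expansion. We now show that for general graphs the leading term can encode problems in coding theory.

Fix $N$ and a finite set $\mathcal R$ of pairs $r=(i_r,S_r)$, with $i_r\in[N]$ and $S_r\subset[N]\setminus\{i_r\}$. A *code of length $t$* is a subset of $(\{0,1\}^t)^N$ on which, for every $r$, coordinate $i_r$ is a function of the coordinates in $S_r$. Let $M_t$ be the largest size of such a code. Concatenation gives $M_{s+t}\ge M_sM_t$, so

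$$c:=\lim_{t\to\infty}t^{-1}\log_2M_t=\sup_tt^{-1}\log_2M_t$$

exists. This is the guessing number, or storage capacity, of $\mathcal R$ [21, 22].

Consider $d=N+|\mathcal R|$ parameters $(x,z)\in[0,1]^N\times[0,1]^{\mathcal R}$, with the uniform prior and

$$K(x,z)=\sum_{r\in\mathcal R}(z_r-x_{i_r})^2.$$

This is a rank-deficient Gaussian linear regression with RLCT $|\mathcal R|/2$. Let $G$ join all pairs of $x$-coordinates, and join $z_r$ to $x_j$ for $j\in S_r$. This graph is decomposable.

**Theorem 4.2.** *In this model,*

$$\lim_{n\to\infty}\frac{F_G(n)}{\log n}=\frac{d-c}{2}.$$

*No algorithm can decide, given $(N,\mathcal R)$ and a rational number, whether this limit equals that number.*

The proof is in Appendix A.5. The RLCT of these models is half the rank of a matrix, yet there is no terminating procedure for testing the value of their variational coefficient.

## 5. Conclusion

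We studied the optimal ELBO of graph-structured variational families in singular models and showed that:

1. It has Watanabe's form in every analytic model exactly when the graph is hierarchical.
2. On the standard form, a decomposable graph recovers exactly $(m-\alpha(G[J]))\log\log n$ of the multiplicity term.
3. Over all decomposable graphs, the value of the leading coefficient is undecidable.

Several questions remain. Our results concern the global optimum, and do not show that coordinate ascent reaches it. They also leave out priors that vanish along general analytic sets. For non-hierarchical graphs, we do not know whether $F_G(n)/\log n$ always converges, or whether its limit can be irrational. Finally, it would be useful to have the corresponding classification for directed graphical families.

## A. Appendix

### A.1. Proof of Lemma 3.1

It suffices to treat $r=1$, since (ii) then follows by eliminating one coordinate at a time. It also suffices to treat a single bounded term $s_0\prod_i\log s_i$ on a single piece from (T2). Functions of $p$ are extended by zero outside the base of that piece. A graph contributes one map $z_l$ to (ii) and nothing to (i).

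On a band, $u=|t-\theta(p)|$ ranges over an interval $(u_-,u_+)$ with definable endpoints $0\le u_-<u_+<\infty$. Discard the set where $a_0=0$, and split the base so that either $u_-\equiv0$ or $u_->0$ throughout. Put $x=\log u$ and $I=(\log u_-,\log u_+)$. The term is then comparable to

$$a_0(p)\,e^{r_0x}\,\Pi(x),\qquad\Pi(x)=\prod_{i=1}^k\big(\log(Ca_i(p))+r_ix\big),$$

where $C$ is large enough that each factor is at least $1$ on $I$. Consequently,

$$\Pi(x)\le C(1+|x-x'|)^k\,\Pi(x')\qquad(x,x'\in I). \tag{A.1}$$

Suppose first that $u_->0$, and let $\bar x$ be the midpoint of $I$. The factors are positive and affine, so $\Pi\le2^k\Pi(\bar x)$ on $I$, and $\Pi\ge2^{-k}\Pi(\bar x)$ on the middle half of $I$. For fixed $\beta\in\mathbb Q$, put

$$x_\beta=\begin{cases}\max(\bar x,\log u_+-1),&\beta>0,\\ \bar x,&\beta=0,\\ \min(\bar x,\log u_-+1),&\beta<0.\end{cases}$$

Then $e^{x_\beta}$ is definable in $p$. Using (A.1) for $\beta\ne0$ and the midpoint bounds for $\beta=0$, we obtain, uniformly in $p$,

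$$\sup_Ie^{\beta x}\Pi(x)\asymp e^{\beta x_\beta}\Pi(x_\beta), \tag{A.2}$$

$$\int_Ie^{\beta x}\Pi(x)\,dx\asymp e^{\beta x_\beta}\Pi(x_\beta)\cdot\begin{cases}\min(1,|I|),&\beta\ne0,\\ |I|,&\beta=0.\end{cases} \tag{A.3}$$

Equation (A.2) with $\beta=r_0$ proves (ii). For (i), use (A.3) with $\beta=r_0+1$. Here $\Pi(x_\beta)$ is comparable to $\prod_i\log s_i$ evaluated at a definable point, and

$$\min(1,|I|)\asymp1-u_-/u_+,\qquad|I|\asymp(1-u_-/u_+)\log(eu_+/u_-).$$

The integral is therefore log-power of degree $k+1$.

If $u_-=0$, boundedness forces either $r_0>0$ or $r_0=r_1=\dots=r_k=0$. In both cases (A.2) for $\beta=r_0$ and (A.3) for $\beta=r_0+1>0$ hold with $x_\beta=\log u_+-1$, and we conclude as before. $\square$

### A.2. Proof of Lemma 3.2

We use the sampling argument of Clarkson and Shor [23]. Apply (T3) with $P\times Y$ in place of $Y$, and consider only finite subsets of $\{p\}\times Y$. This gives definable sets $A_{p,z}$ indexed by $z=(e,y_1,\dots,y_r)$, where $e$ takes finitely many values, say $e_0$. Encode $e$ as a point of $[0,1]$, and let $A_{p,z}$ be empty for unused points. Put

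$$B_{p,z}=\{y\in Y:A_{p,z}\times\{y\}\subset S_p\}.$$

Write $\mu=\mu_1\otimes\mu_2$, and draw $y_1,\dots,y_N$ independently from $\mu_2$. Choosing $e$ and $r$ sample indices gives at most $e_0N^r$ sets $A_{p,z}$. Call such a set *bad* if the points that cross it have $\mu_2$-measure greater than $\eta$, but no sample point crosses it.

Conditionally on its defining points, a given set is bad with probability at most $(1-\eta)^{N-r}$. Take $N=\lceil C_0\eta^{-2}\rceil$ with $C_0\geq 1$. Then $\eta N\ge\sqrt N$, so the probability that some set is bad is at most $e_0N^r\exp(r-\sqrt N)$. This is less than $1$ for a large constant $C_0$.

Fix a sample with no bad set. By (T3), at most $e_0N^r$ sets $A_{p,z}$ cover $X$, each crossed by a set of $\mu_2$-measure at most $\eta$. Given $x$, choose one of them that contains $x$. If $(x,y)\in S_p$ and $y$ does not cross it, then $(x,y)\in A_{p,z}\times B_{p,z}$. Thus every $x$-section of the uncovered part of $S_p$ has $\mu_2$-measure at most $\eta$. The lemma follows with $b=2r$. $\square$

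### A.3. Proof of Lemma 3.4

Write $(a,b,a',b')=(w_1,w_2,w_3,w_4)$ and $\Lambda=\log n$. Define

$$y=\{(b-b')^6+b^{12}\}^{1/12},\qquad x=(n^{1/4}aa')^{-1/3},\qquad\rho=(nK)^{1/4}=(y/x)^3.$$

Let $\mathbb E_a$ and $\mathbb E_b$ denote conditional expectation under $q$ given $(a,a')$ and given $(b,b')$, respectively. We build one test function for (2.1) from each conditional independence. Each is set to zero where its conditional expectations are undefined.

*The region $x\ge1/\Lambda$.* Let $\mu=\mathbb E_b a$ and $\mu'=\mathbb E_b a'$, and put

$$g_1=\frac{\min(1,\Lambda y)}{y^3\log\Lambda}\cdot\frac{e^{-a/\mu}}{\sqrt{\mu a}}\cdot\frac{e^{-a'/\mu'}}{\sqrt{\mu'a'}}.$$

The last two factors each integrate to at most $\sqrt\pi$ over $a$ and $a'$. The set $\{(b,b'):y\le t\}$ has area at most $2t^3$. Summing over dyadic ranges of $y$ gives

$$\int g_1\le\frac C{\log\Lambda}\sum_{j\ge-1}\min(1,\Lambda2^{-j})\le C.$$

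We have $aa'=n^{-1/4}y^{-3}\rho$. Conditional independence gives $\mu\mu'=\mathbb E_b[aa']=n^{-1/4}y^{-3}\mathbb E_b\rho$. Hence

$$g_1=\frac{n^{1/4}}{\log\Lambda}\cdot\frac{\min(1,\Lambda y)}{\sqrt{\rho\,\mathbb E_b\rho}}\,e^{-a/\mu-a'/\mu'}.$$

If $x\ge1/\Lambda$, then $\Lambda y\ge\rho^{1/3}$. For $t>0$ we have $t^{-1/2}\ge\min(1,t^{1/3})\,t^{-1/2}\ge e^{-t}$. So on this region,

$$g_1\ge\frac{n^{1/4}}{\log\Lambda}e^{-T_1},\qquad T_1=\rho+\mathbb E_b\rho+\frac a\mu+\frac{a'}{\mu'},\qquad\mathbb E_qT_1=2\mathbb E_q\rho+2.$$

*The region $x<1/\Lambda$.* Let $s=\mathbb E_a|b-b'|>0$, and put

$$U=\frac{|b-\mathbb E_a b'|+|b'-\mathbb E_a b|}{s},\qquad g_2=n^{1/4}x^4\,\mathbf 1\{x<1/\Lambda\}\,s^{-2}e^{-U}.$$

Conditional independence and Jensen's inequality give $\mathbb E_qU\le2$.

The factor $s^{-2}e^{-U}$ integrates to at most $4$ over $(b,b')$. Under Lebesgue measure, $p=aa'$ has density $\log(1/p)$, which is at most $\Lambda/4$ when $x<1$. Since $n^{1/4}x^4=x/p$ and $|dp|/p=3|dx|/x$,

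$$\int g_2\le4\cdot\frac\Lambda4\cdot3\int_0^{1/\Lambda}dx=3.$$

Next, $|b-b'|\le y^2=x^2\rho^{2/3}$ implies $s\le x^2(\mathbb E_a\rho)^{2/3}$. Using $t^{-4/3}\ge e^{-t}$, we obtain on this region

$$g_2\ge n^{1/4}e^{-T_2},\qquad T_2=\mathbb E_a\rho+U,\qquad\mathbb E_qT_2\le\mathbb E_q\rho+2.$$

*Combining the regions.* The function $g=g_1+g_2$ has bounded integral. Since $T_1,T_2\ge0$ and $\log\Lambda\ge1$, it satisfies $g\ge n^{1/4}(\log\Lambda)^{-1}e^{-T_1-T_2}$ almost surely under $q$. By (2.1),

$$\mathbb E_q[nK+\log q]\ge\tfrac14\Lambda-\log\log\Lambda+\mathbb E_q[\rho^4-3\rho]-C.$$

The polynomial $\rho^4-3\rho$ is bounded below, which proves the lemma. $\square$

### A.4. Proof of Theorem 4.1

Put $v_j=u_j^{2k_j}$. Under $\nu$, the variables $-\log v_j$ are independent exponentials with rates $\lambda_j$, and are zero when $k_j=0$. The tail of their sum gives the standard estimate

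$$\nu\Big(\prod_{j\in D}v_j\le\varepsilon\Big)\asymp\varepsilon^\lambda\big(\log(1/\varepsilon)\big)^{|D\cap J|-1}\qquad(\varepsilon\downarrow0) \tag{A.4}$$

for every $D\subset[d]$ that meets $J$; see [4, 5].

For the upper bound, partition $J$ into cliques $D_1,\dots,D_\kappa$. The $G$-set

$$R=\bigcap_{l=1}^{\kappa}\Big\{\prod_{j\in D_l}v_j\le n^{-1/\kappa}\Big\}$$

lies in $\{K\le1/n\}$. By (A.4) it has measure $\asymp n^{-\lambda}(\log n)^{m-\kappa}$. Now apply (2.2).

For the lower bound, let $I\subset J$ consist of $\alpha$ pairwise nonadjacent vertices, and let $q\in\mathcal Q_G$. Given $u_{I^c}$, the coordinates in $I$ are independent, with laws $q_j$. Let $\mu_j=\mathbb E_{q_j}v_j\in(0,1]$. Since $\int e^{-v_j/\mu_j}d\nu_j\le\Gamma(\lambda+1)\mu_j^\lambda$, inequality (2.1) gives

$$\mathrm{KL}(q_j\|\nu_j)\ge-\lambda\log\mu_j-C.$$

Put $M=\prod_{j\in I}\mu_j\le1$ and $T=n\prod_{j\notin I}v_j$. The conditional objective is at least

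$$TM-\lambda\log M-C\ge\lambda\log\max(1,T)-C'.$$

Apply the chain rule, and then (2.1) to the law of $u_{I^c}$. For any fixed $i\in I$,

$$F_G(n)\ge-\log\int\min(1,T^{-\lambda})\,d\nu-C=-\log\nu(v_iT\le1)-C.$$

By (A.4) with $D=I^c\cup\{i\}$, the last probability is $\asymp n^{-\lambda}(\log n)^{m-\alpha}$.

Finally, $\alpha=\kappa$ for every induced subgraph of a decomposable graph [24, Chapter 4]. $\square$

### A.5. Proof of Theorem 4.2

Write $\Lambda=\log n$.

*Upper bound.* Let $t=\lceil\frac12\log_2n\rceil$. Identify $\{0,1\}^t$ with the dyadic intervals of length $2^{-t}$, and fix a code of size $M_t$. Let $R$ consist of those $(x,z)$ for which the intervals containing the $x_j$ form a codeword, and each $z_r$ lies in the interval decoded from $x_{S_r}$. This is a $G$-set of volume $M_t2^{-dt}$, on which $nK\le|\mathcal R|$. By (2.2),

$$F_G(n)\le\tfrac12(d-c)\Lambda+o(\Lambda).$$

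*Lower bound.* It suffices to consider $q\in\mathcal Q_G$ with objective at most $d\Lambda$. Given $x$, the $z_r$ are independent, and the law of $z_r$ depends only on $x_{S_r}$. Let $g_r(x_{S_r})$ and $\sigma_r^2(x_{S_r})$ be its mean and variance, so that

$$\mathbb E_q(z_r-x_{i_r})^2=\mathbb E_q\sigma_r^2+\mathbb E_q(g_r-x_{i_r})^2.$$

The conditional entropy of $z_r$ is at most $\frac12\log(2\pi e\sigma_r^2)$, and $n\sigma^2-\frac12\log(2\pi e\sigma^2)\ge\Lambda/2-C$ for all $\sigma>0$. The objective is therefore at least

$$\tfrac12|\mathcal R|\Lambda+\mathrm{KL}(q_x\|\mathrm{Leb})-C, \tag{A.5}$$

where $q_x$ is the law of $x$.

Let $E=\{x:|g_r(x_{S_r})-x_{i_r}|\le\Lambda/\sqrt n\text{ for all }r\}$. Since $n\mathbb E_qK\le d\Lambda$, Markov's inequality gives $q_x(E)\ge1-d/\Lambda$.

Now let $t$ be the largest integer with $2^{-t}>2\Lambda/\sqrt n$. For every shift $s\in[0,2^{-t})^N$, the points of $E$ in the grid $s+2^{-t}\{0,\dots,2^t-1\}^N$ form a code. Indeed, two such points that agree on $S_r$ differ by less than $2^{-t}$ in coordinate $i_r$. Integrating over $s$ gives $\mathrm{Leb}(E)\le M_t2^{-Nt}\le2^{-(N-c)t}$. By the data processing inequality,

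$$\mathrm{KL}(q_x\|\mathrm{Leb})\ge q_x(E)\log\frac1{\mathrm{Leb}(E)}-\log2\ge\tfrac12(N-c)\Lambda-O(\log\Lambda).$$

Together with (A.5), this proves the formula for the limit.

*Undecidability.* A matroid on $[N]$ with rank function $\mathrm{rk}$ is *almost entropic* if, for every $\varepsilon>0$, there are finitely valued random variables $Y_1,\dots,Y_N$ with $|H(Y_S)-\mathrm{rk}(S)|<\varepsilon$ for all $S\subset[N]$. Entropy is measured in bits. Yashfe [16, Theorem 1 and the sentence following it] proved that no algorithm decides whether a finite matroid is almost entropic. We also use the fact that the closure of the set of entropy vectors is a convex cone [25].

We translate matroids into codes in the usual way; compare [26]. Given a matroid of rank $\varrho$, let $\mathcal R$ consist of all pairs $(i,S)$ with $i\notin S$ and $\mathrm{rk}(S\cup\{i\})=\mathrm{rk}(S)$. A codeword is determined by its coordinates on a basis, so $c\le\varrho$. It remains to show that $c=\varrho$ exactly when the matroid is almost entropic.

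Suppose $c=\varrho$, and let $Y$ be uniform on a code of size $M_t$. Given $S$, choose a basis $B_0$ of $S$ and extend it to a basis $B$ of the matroid. Then

$$\log_2M_t-t|B\setminus B_0|\le H(Y_{B_0})=H(Y_S)\le t|B_0|.$$

Thus $H(Y_S)/t\to\mathrm{rk}(S)$, and the cone property shows that the matroid is almost entropic.

Conversely, take $Y$ as in the definition. After a small perturbation, its probabilities are rational. Let $t$ be a large multiple of their common denominator, and let $T$ be the set of length-$t$ sequences whose empirical law is that of $Y$. View each element of $T$ as an $N$-tuple of strings.

The projection $T_S$ onto the coordinates in $S$ has size $2^{tH(Y_S)+o(t)}$. By permutation symmetry, the fibers of $T_{S\cup\{i\}}\to T_S$ all have the same size. For $(i,S)\in\mathcal R$ and large $t$, this size is at most $2^{2\varepsilon t}$.

Mark each element of each $T_{\{j\}}$ independently with probability $\delta=2^{-3\varepsilon t}$. Retain $y\in T$ if all its coordinates are marked and, for each $(i,S)\in\mathcal R$, no marked $y_i'\ne y_i$ satisfies $(y_S,y_i')\in T_{S\cup\{i\}}$. For large $t$, each $y$ is retained with probability at least

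$$\delta^N\big(1-|\mathcal R|2^{-\varepsilon t}\big)\ge\delta^N/2.$$

The retained set satisfies every dependency in $\mathcal R$, and each $T_{\{j\}}$ embeds in $\{0,1\}^{\lceil(1+\varepsilon)t\rceil}$. Some marking therefore gives a code of size at least $\delta^N|T|/2$. Letting $t\to\infty$,

$$c\ge\frac{\varrho-(3N+1)\varepsilon}{1+\varepsilon}.$$

Letting $\varepsilon\downarrow0$ gives $c=\varrho$.

Hence $\lim_nF_G(n)/\log n=(d-\varrho)/2$ if and only if the matroid is almost entropic, and this is undecidable. $\square$
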